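\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\spand}{\circledast}
\newcommand{\FOS}{\mathrm{FO}(\circledast)}
\newcommand{\f}[1]{\mathsf{#1}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}

\title{On Spatial Conjunction without Auxiliary Predicates:
Directed Hamiltonicity Is Definable, Perfect Matching Is Not}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
Spatial conjunction simulates second-order quantifiers when the structure
supplies auxiliary predicates for it to split. We study its power on finite
directed graphs that are given by their edge relation alone, over an infinite
universe. This is the setting of graph logic. Here first-order logic with
spatial conjunction is known to be weaker than monadic second-order logic
with edge sets, and Hamiltonicity has been a candidate for a natural property
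that separates the two.

We show that directed Hamiltonicity is in fact definable. More generally, the
logic is closed under quantification over spanning subgraphs that have
bounded out-degree and no loops, sources or sinks. On loop-free graphs of
sufficiently large minimum out-degree, it can test any fixed monadic
second-order property of such a subgraph, provided that the in-degree of the
subgraph is bounded too.

In contrast, we show that the existence of a perfect matching is not
definable, even on forests. The same construction shows that the existence of
a kernel is not definable, and that auxiliary predicates are necessary for
expressing inductive definitions by spatial conjunction.
\end{abstract}

\paragraph{Keywords:} spatial conjunction, graph logic, separation logic,
second-order logic, Hamiltonicity, perfect matching

\section{Introduction}

Spatial conjunction $\spand$ states that a structure can be divided into two
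parts with given properties. It is the central connective of separation
logic~\cite{IO01,Rey02} and of the query language known as graph
logic~\cite{CGG02}. Kuncak and Rinard~\cite{KR04} showed that first-order
logic with spatial conjunction, $\FOS$, is equivalent for satisfiability to
second-order logic. Their translation introduces a fresh predicate for every
second-order quantifier and requires that it denote a full relation.

A specification or a query has to describe the structure as it is given, so
we would like to know what $\spand$ can express without such predicates.
Dawar, Gardner and Ghelli~\cite{DGG07} showed that graph logic is contained
in monadic second-order logic (MSO) with edge sets, and that it expresses
complete problems at every level of the polynomial hierarchy.
Marcinkowski~\cite{Mar06} and Antonopoulos and Dawar~\cite{AD09} proved that
the containment is strict, using properties designed for that purpose.
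Hamiltonicity and 3-colourability have been put forward as natural properties
that might also lie outside the logic~\cite{DGG07,AD09}. To our knowledge,
neither case has been settled.

The difficulty with Hamiltonicity is easy to see. The formula
$\f{cycle}\spand\f{true}$ finds a cycle, but it cannot check that the cycle
visits every vertex. If all edges at a vertex go to the right conjunct, then
to the left conjunct the vertex looks like an unused element of the universe.
One unary predicate for the vertex set would remove the difficulty. Perfect
matchings present exactly the same difficulty, and have the same remedy.

This paper shows that the two problems have opposite answers. For directed
Hamiltonicity, we discard the unwanted edges in a bounded number of steps,
chosen so that \emph{each discarded part can certify that it takes no vertex
away}. For perfect matchings, we prove that no formula works.

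\paragraph{Contributions.} Our results concern finite directed graphs, given
by a single binary relation over an infinite universe.
\begin{enumerate}
\item We show that, for every $d$, the logic $\FOS$ is closed under
quantification over spanning subgraphs of out-degree at most $d$ that have no
loops, sources or sinks (Proposition~\ref{prop:span}). It follows that:
\begin{enumerate}
\item directed Hamiltonicity is definable in $\FOS$ and in graph logic, with
no restriction on the degrees of the input (Proposition~\ref{prop:ham});
\item any MSO property of such a subgraph can be tested, if its in-degree is
also at most $d$ and the input is loop-free and has minimum out-degree above
a constant that depends on $d$ and the property (Proposition~\ref{prop:mso}).
\end{enumerate}
\item We construct pairs of forests that formulas of a given rank cannot
distinguish (Proposition~\ref{prop:forests}). It follows that:
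\begin{enumerate}
\item the existence of a perfect matching is not definable on forests in
$\FOS$, in graph logic, or in first-order separation logic without the magic
wand (Proposition~\ref{prop:pm}), so the condition on sources and sinks in
item~1 cannot be dropped;
\item $\FOS$ can define neither the existence of a kernel nor the inductively
defined winning positions of a game on a forest
(Proposition~\ref{prop:ind}).
\end{enumerate}
\end{enumerate}
We do not settle 3-colourability.

\section{Preliminaries}

This section fixes our conventions for graphs and formulas.

\subsection{Graphs as Relational Structures}

We fix a countably infinite universe $U$ and one binary relation symbol $E$.
A \emph{graph} is a finite set $G\subseteq U^2$, which interprets $E$. Its
\emph{vertices}, forming the set $V(G)$, are the elements that occur in its
edges. A subgraph $H\subseteq G$ is \emph{spanning} if $V(H)=V(G)$.

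The \emph{out-degree} of an element is the number of its out-neighbours, and
similarly for the in-degree. A graph is \emph{smooth} if it has no sources
and no sinks, that is, if every vertex has an incoming and an outgoing edge.
A colouring of the vertices is \emph{proper} if the two ends of every edge
have different colours. Connected components and matchings are taken without
regard to the directions of edges.

\subsection{Spatial Conjunction}

Formulas of $\FOS$ are built from $x=y$ and $E(x,y)$ by Boolean connectives,
quantifiers over $U$, and $\spand$. A \emph{split} of $G$ is an ordered pair
$(G_1,G_2)$ of disjoint, possibly empty, graphs whose union is $G$. As
in~\cite{KR04},
\[
(G,\bar a)\models F_1\spand F_2
\quad\text{iff}\quad
(G_1,\bar a)\models F_1\text{ and }(G_2,\bar a)\models F_2
\text{ for some split }(G_1,G_2).
\]
The \emph{rank} of a formula is the nesting depth of quantifiers and
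$\spand$, counted together.

For a formula $\alpha$ with at most one free variable, $\#(x;\alpha)$ denotes
the number of elements $y$ such that $E(x,y)\land\alpha(y)$. A comparison of
$\#(x;\alpha)$ with a constant abbreviates a formula in the usual way.

\section{Representing Spanning Subgraphs using $\spand$}
\label{sec:span}

In this section we construct, from a sentence $F$ and a number $d\ge1$, a
sentence $\f{Span}_d(F)$ which says that $F$ holds in some loop-free smooth
spanning subgraph of out-degree at most $d$. Figure~\ref{fig:span} gives the
construction. It uses two operators, $\Diamond$ and $\f{Thin}$, each of which
discards edges without losing a vertex. Throughout the section, $q=2d+2$.

\begin{figure}[t]
\[
\begin{array}{rcl}
\multicolumn{3}{l}{\text{basic sentences:}}\\
\f{smooth}&=&\forall x.\ (\exists y.E(x,y))\leftrightarrow(\exists y.E(y,x))\\
\f{cut}&=&\forall x.\ \lnot\big((\exists y.E(x,y))\land(\exists y.E(y,x))\big)\\
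\f{out}_k&=&\forall x.\ \#(x;\f{true})\le k\\
\f{loops}&=&\forall x,y.\ E(x,y)\to x=y\\
\f{noloops}&=&\forall x.\ \lnot E(x,x)\\
\f{exits}&=&\forall x.\ E(x,x)\to\exists y.(y\ne x\land E(x,y))\\[1ex]
\multicolumn{3}{l}{\text{levels:}}\\
\ell_0(x)&=&\#(x;\f{true})\le d\\
\ell_1(x)&=&\#(x;\ell_0)>d\\
\ell_2(x)&=&\lnot\ell_0(x)\land\lnot\ell_1(x)\\
\f{full}&=&\forall x.\ \bigwedge_{i=1,2}\big(\ell_i(x)\to\#(x;\ell_{i-1})\ge q\big)\\
\f{short}&=&\forall x.\ \big(\ell_0(x)\to\#(x;\f{true})=0\big)\land
 \bigwedge_{i=1,2}\big(\ell_i(x)\to\#(x;\ell_{i-1})<q\big)\\[1ex]
\multicolumn{3}{l}{\text{operators that discard edges:}}\\
\Diamond F&=&\f{smooth}\land(F\spand\f{cut})\\
\f{Thin}(F)&=&\f{smooth}\land\f{full}\land
 \big((\f{out}_{d+1}\land F)\spand\f{short}\big)\\[1ex]
\multicolumn{3}{l}{\text{the quantifier:}}\\
\widehat F&=&F\land\f{smooth}\land\f{out}_d\land\f{noloops}\\
\f{Span}_d(F)&=&\f{exits}\land
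 \big((\Diamond^{2q^2+2}\,\f{Thin}(\Diamond^2\widehat F))\spand\f{loops}\big)
\end{array}
\]
\caption{Quantification over Spanning Subgraphs ($q=2d+2$)\label{fig:span}}
\end{figure}

\subsection{Discarding a Graph of Bounded Chromatic Number}

The operator $\Diamond$ discards a set of edges in which no vertex is both a
head and a tail. We write $\Diamond^k$ for $k$ applications of $\Diamond$.

\begin{lemma}\label{lem:cut}
\begin{enumerate}
\item If $G\models\Diamond^kF$, then some spanning subgraph of $G$ satisfies
$F$.
\item Let $H$ be a smooth spanning subgraph of $G$ that satisfies $F$. If
$G\setminus H$ has a proper $k$-colouring, then $G\models\Diamond^kF$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part it suffices to take $k=1$. Every vertex of $G$ has an
incoming and an outgoing edge. A part satisfying $\f{cut}$ cannot contain
both, so the vertex occurs in the other part.

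For the second part, discard in step $i$ the edges of $G\setminus H$ whose
tail has colour $i$. No head of such an edge has colour $i$, so these edges
satisfy $\f{cut}$. All intermediate graphs lie between $H$ and $G$, and are
therefore smooth. \qed
\end{proof}

\subsection{Discarding the Remaining Edges}

Lemma~\ref{lem:cut} is not enough for inputs of unbounded chromatic number.
The operator $\f{Thin}$ deals with them. The formulas $\ell_0,\ell_1,\ell_2$
partition $U$ into three \emph{levels}. The next lemma shows that the
discarded part can recompute the levels of the whole graph. It can then check
that every vertex has left an edge behind.

\begin{lemma}\label{lem:thin}
\begin{enumerate}
\item Let $G\models\f{full}$, and let $(K,R)$ be a split of $G$ with
$K\models\f{out}_{d+1}$. Then every element has the same level in $R$ as in
$G$.
\item If $G\models\f{Thin}(F)$, then some spanning subgraph of $G$ satisfies
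$F$.
\end{enumerate}
\end{lemma}

\begin{proof}
An element of level 0 in $G$ has level 0 in $R$. Every other element has at
least $q$ out-neighbours in $G$, and hence at least $q-(d+1)=d+1$ in $R$. So
level 0 is the same set in both graphs. An element of level 1 in $G$ has at
least $q$ out-neighbours in this set, and keeps at least $d+1$ of them in
$R$. Any other element has at most $d$ of them in $G$, and hence in $R$. So
level 1 is the same in both graphs, and therefore level 2 is too.

Now let $(K,R)$ be a split witnessing $G\models\f{Thin}(F)$, and let
$v\in V(G)$. If $v$ has level 0, then it has an outgoing edge in $G$ by
smoothness, and none in $R$. If $v$ has level $i\ge1$, then it has at least
$q$ out-neighbours of level $i-1$ in $G$, and fewer than $q$ in $R$. In both
cases $v$ has an outgoing edge in $K$. \qed
\end{proof}

It remains to bring an arbitrary graph into a form to which $\f{Thin}$
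applies. We use a variant, with multiplicities, of the Chv\'atal--Lov\'asz
theorem on quasi-kernels~\cite{CL74}.

\begin{lemma}\label{lem:levels}
The vertices of a loop-free graph can be partitioned into possibly empty sets
$L_0,L_1,L_2$ such that the subgraph induced by $L_0$ has a proper
$2q^2$-colouring and, for $i=1,2$, every vertex in $L_i$ has at least $q$
out-neighbours in $L_{i-1}$.
\end{lemma}

\begin{proof}
Order the vertices linearly. Scan them in increasing order, and put a vertex
into a set $A$ if it has fewer than $2q$ out-neighbours already in $A$. Then
scan $A$ in decreasing order, and put a vertex into $L_0$ if it has fewer
than $q$ out-neighbours already in $L_0$.

Let $L_1$ consist of all vertices outside $L_0$ that have at least $q$
out-neighbours in $L_0$, and let $L_2$ consist of the remaining vertices.
Then $A\subseteq L_0\cup L_1$. A vertex in $L_2$ is outside $A$, so it has at
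least $2q$ out-neighbours in $A$. Fewer than $q$ of them are in $L_0$, so at
least $q$ are in $L_1$.

A vertex of $L_0$ has fewer than $2q$ earlier out-neighbours in $L_0$, and
fewer than $q$ later ones. In increasing order, give each vertex of $L_0$ one
of $2q$ colours, avoiding those of its earlier out-neighbours. In decreasing
order, give it one of $q$ second colours, avoiding those of its later
out-neighbours. The pairs of colours form a proper colouring. \qed
\end{proof}

\subsection{Correctness of the Construction}

Suppose first that $G\models\f{Span}_d(F)$. By $\f{exits}$, discarding loops
loses no vertex. By Lemmas~\ref{lem:cut}(1) and~\ref{lem:thin}(2), neither
does any later step. So some spanning subgraph of $G$ satisfies $\widehat F$.

Conversely, let $H$ be a spanning subgraph of $G$ that satisfies
$\widehat F$. Then $G\models\f{exits}$. We discard all loops, and from now on
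$G$ denotes the remaining graph. Take $L_0,L_1,L_2$ from
Lemma~\ref{lem:levels}, and define two sets of edges of $G$.
\begin{itemize}
\item The set $J$ consists of all edges with both ends in $L_1$ or both ends
in $L_2$.
\item For $i=1,2$ and $v\in L_i$, let $h\le d$ be the number of
$H$-out-neighbours of $v$ in $L_{i-1}$. Choose $q-h$ further out-neighbours
of $v$ in $L_{i-1}$, and put an edge from $v$ to each of them into the set
$B$.
\end{itemize}
Let $G'=H\cup J\cup B$. Let $K$ consist of $H$ together with one edge of $B$
leaving each vertex of $L_1\cup L_2$; such an edge exists because $q>d$. We
verify the steps from $G$ to $G'$ to $K$ to $H$, starting with the last.

\emph{From $K$ to $H$.} Every edge of $K\setminus H$ has exactly one end in
$L_1$, so this graph has a proper 2-colouring. By Lemma~\ref{lem:cut}(2),
$K\models\Diamond^2\widehat F$.

\emph{From $G'$ to $K$.} In $G'$, all edges leaving $L_0$ belong to $H$. A
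vertex of $L_1$ has exactly $q$ out-neighbours in $L_0$. A vertex of $L_2$
has exactly $q$ out-neighbours in $L_1$ and at most $d$ in $L_0$. Hence the
vertices of level $i$ in $G'$ are those of $L_i$, and $G'\models\f{full}$.
Since $K\models\f{out}_{d+1}$, Lemma~\ref{lem:thin}(1) shows that
$R=G'\setminus K$ has the same levels. In $R$, no edge leaves $L_0$, and for
$i=1,2$ a vertex of $L_i$ has at most $q-1$ out-neighbours in $L_{i-1}$. So
$R\models\f{short}$. The graph $G'$ is smooth because $H$ spans it. Thus
$G'\models\f{Thin}(\Diamond^2\widehat F)$.

\emph{From $G$ to $G'$.} No edge of $G\setminus G'$ lies inside $L_1$ or
inside $L_2$. We colour $L_0$ properly with $2q^2$ colours, and use one new
colour for each of $L_1$ and $L_2$. Lemma~\ref{lem:cut}(2) gives
$G\models\Diamond^{2q^2+2}\,\f{Thin}(\Diamond^2\widehat F)$.

We have proved the following.

\begin{proposition}\label{prop:span}
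Let $F$ be a sentence of $\FOS$ and let $d\ge1$. A graph satisfies
$\f{Span}_d(F)$ if and only if it has a loop-free smooth spanning subgraph of
out-degree at most $d$ that satisfies $F$.
\end{proposition}

\section{Representing Second-Order Quantifiers using Spare Edges}
\label{sec:mso}

This section shows that, when every vertex has enough outgoing edges, the
edges outside the chosen subgraph can take the place of the auxiliary
predicates of~\cite{KR04}. We keep a bounded number of them at each vertex,
and store information in the out-degree.

Fix $d\ge1$ and put $k=2d^2$. We first need a way to tell spare edges from
edges of the subgraph. We use a weighted form of the two-pass greedy
colouring of~\cite{KOSZW17}.

\begin{lemma}\label{lem:spare}
Let $G$ be loop-free, and let $H\subseteq G$ have in-degree and out-degree at
most $d$. Let $S(v)$ be the set of out-neighbours of $v$ in $G\setminus H$.
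There is a colouring $c$ of $V(G)$ with $k^2$ colours such that, for every
$v$, at least half of the vertices in $S(v)$ have a colour that no
$H$-out-neighbour of $v$ has.
\end{lemma}

\begin{proof}
Let the weight from $w$ to $u$ be the sum of $1/|S(v)|$ over all $v$ with
$(v,w)\in H$ and $u\in S(v)$. The weight from $w$ to itself is 0, and the
total weight from $w$ is at most $d$.

Order the vertices. In increasing order, choose $c_1(w)\in\{1,\dots,k\}$ so
that at most a $1/k$ fraction of the weight from $w$ to earlier vertices goes
to vertices with the same value of $c_1$. Choose $c_2$ likewise in decreasing
order, and put $c=(c_1,c_2)$. The weight from $w$ to vertices of colour
$c(w)$ is then at most $d/k$.

Consequently, if $(v,w)\in H$, at most $(d/k)|S(v)|$ vertices of $S(v)$ have
colour $c(w)$. There are at most $d$ choices of $w$, and $d^2/k=1/2$. \qed
\end{proof}

Let $\varphi$ be an MSO sentence, with quantifiers over vertices and sets of
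vertices. On nonempty graphs we may assume that it has the form
$Q_0X_0\cdots Q_{t-1}X_{t-1}.\,\psi$, where the $X_j$ are set variables and
$\psi$ is first-order.

A \emph{label} is a triple $(c,A,n)$, where $c$ is one of the $k^2$ colours,
$A$ is a set of colours, and $1\le n\le d$. We number the labels
$d,\dots,d+\Lambda-1$, where $\Lambda$ is the number of labels, and put
$\Delta=2^t(d+\Lambda)$. If a vertex $v$ has out-degree $2^t\lambda+b$, where
$\lambda$ is the number of a label and $0\le b<2^t$, we say that $v$ carries
that label $(c_v,A_v,n_v)$ and the $t$ binary digits of $b$. For a graph $K$
all of whose vertices carry labels, put
\[
H(K)=\{(v,w)\in K : c_w\in A_v\}.
\]
We call such a graph $K$ \emph{coded} if every vertex $v$ has out-degree
$n_v$ in $H(K)$. The out-degrees involved are below $\Delta$, so labels,
digits, the relation $H(K)$ and the property $\f{coded}$ are all first-order
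definable. Figure~\ref{fig:mso} uses them to translate $\varphi$.

\begin{figure}[t]
\[
\begin{array}{rcl}
\f{init}&=&\text{the graph $K$ is coded, all digits of all vertices are 1,}\\
&&\text{and every vertex has in-degree between 1 and $d$ in $H(K)$}\\
\f{step}_j&=&\forall x.\ \#(x;\f{true})=0\ \lor\ \#(x;\f{true})=2^j\\[1ex]
F_t&=&\text{$\psi$ relativized to the vertices, with $E$ read as $H(K)$}\\
&&\text{and $X_j(x)$ read as ``digit $j$ of $x$ is 1''}\\
F_j&=&(\f{coded}\land F_{j+1})\spand\f{step}_j\qquad\text{if }Q_j=\exists\\
F_j&=&\lnot\big((\f{coded}\land\lnot F_{j+1})\spand\f{step}_j\big)
 \qquad\text{if }Q_j=\forall\\[1ex]
F_\varphi&=&\f{Span}_\Delta(\f{init}\land F_0)
\end{array}
\]
\caption{Translation of Set Quantifiers using Spare Edges\label{fig:mso}}
\end{figure}

Let $K$ be coded, with digits $j,\dots,t-1$ equal to 1 at every vertex.
Suppose that $K'$ is obtained by discarding a part that satisfies
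$\f{step}_j$. This clears digit $j$ at some set of vertices. It preserves the
vertex set, the labels and all other digits. Thus $H(K')\subseteq H(K)$, with
equality if and only if $K'$ is coded. Moreover, digit $j$ can be cleared at
any chosen set of vertices with $K'$ coded, because each vertex has at least
$2^t\lambda+b-d\ge b\ge2^j$ outgoing edges outside $H(K)$.

By downward induction on $j$, such a graph $K$ satisfies $F_j$ if and only if
$H(K)$ satisfies $Q_jX_j\cdots Q_{t-1}X_{t-1}.\,\psi$, with
$X_0,\dots,X_{j-1}$ given by the digits. In particular, if
$K\models\f{init}$, then $K\models F_0$ if and only if $H(K)\models\varphi$.

If $G\models F_\varphi$, Proposition~\ref{prop:span} gives a spanning
subgraph $K\models\f{init}\land F_0$. Then $H(K)$ spans $G$, has all
in-degrees and out-degrees between 1 and $d$, and satisfies $\varphi$.

Conversely, let $H$ be a subgraph with these properties, and let $G$ be
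loop-free with minimum out-degree at least $2\Delta+d$. Take $c$ from
Lemma~\ref{lem:spare}. Assign to $v$ the label consisting of $c(v)$, the set
$A_v$ of colours of its $H$-out-neighbours, and its out-degree in $H$. At
least $\Delta$ vertices of $S(v)$ have a colour outside $A_v$. We add to $H$
as many edges from $v$ to these vertices as are needed for $v$ to carry its
label with all digits 1. The resulting graph $K$ is loop-free, smooth and
spanning, has out-degree below $\Delta$, and has $H(K)=H$. So
$G\models F_\varphi$. This gives our second result.

\begin{proposition}\label{prop:mso}
For every MSO sentence $\varphi$ and every $d\ge1$ there are a number
$\delta$ and a sentence $F_\varphi$ of $\FOS$ with the following property. A
nonempty loop-free graph of minimum out-degree at least $\delta$ satisfies
$F_\varphi$ if and only if it has a spanning subgraph that satisfies
$\varphi$ and has all in-degrees and out-degrees between 1 and $d$.
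\end{proposition}

\section{Forests that $\spand$ Cannot Distinguish}
\label{sec:forests}

In this section we construct, for every $r$, two forests that satisfy the
same formulas of rank $r$, although only one of them has a perfect matching.
All graphs in the section are loop-free.

\subsection{Types and Moves}

We begin with standard tools; compare~\cite{DGG07,CCG03}. We write
$(G,\bar a)\equiv_r(G',\bar a')$ if the two graphs with parameters satisfy
the same formulas of rank at most $r$. For a fixed number of parameters there
are finitely many such formulas up to equivalence. Hence $\equiv_r$ has
finitely many classes, called \emph{$r$-types}, and each is defined by a
formula of rank at most $r$.

A \emph{move} in $(G,\bar a)$ is an element $b\in U$ or a split $(G_1,G_2)$.
The move is \emph{$r$-answered} in $(G',\bar a')$ if, respectively, there is
an element $b'$ with $(G,\bar ab)\equiv_r(G',\bar a'b')$, or there is a split
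$(G_1',G_2')$ with $(G_i,\bar a)\equiv_r(G_i',\bar a')$ for $i=1,2$. Since
$r$-types are definable, two graphs are $\equiv_{r+1}$-equivalent exactly
when every move in either one is $r$-answered in the other.

We combine graphs with parameters in two ways. The \emph{sum} $G+H$ is the
union of copies on disjoint universes. To \emph{glue} $G$ and $H$, we form
their sum and identify one chosen parameter of $G$ with one of $H$. Both
operations keep all parameters, and we identify the resulting universe with
$U$.

\begin{lemma}\label{lem:types}
\begin{enumerate}
\item The $r$-type of a sum or a gluing is determined by the $r$-types of its
operands.
\item For every $r$ there is a number $m_r\ge1$ such that, for every $(B,b)$,
the graph $B^n$ obtained by gluing $n$ copies of $B$ at $b$ has the same
$r$-type for all $n\ge m_r$. The same holds for sums of $n$ copies of a graph
without parameters.
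\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $r$ in both parts. The case $r=0$ is immediate, with
$m_0=1$. For the first part, a move in the combined graph is an element of
one operand or a split of each operand. We answer it operand by operand and
apply the induction hypothesis.

For the second part, let $\tau$ be the number of $r$-types with one
parameter, and put $m_{r+1}=\tau^2(m_r+1)$. We compare $B^n$ with $B^{n+1}$
for $n\ge m_{r+1}$. An element is answered by the corresponding element of
one copy, because the remaining $n-1$ and $n$ copies are
$\equiv_r$-equivalent. A split assigns a pair of $r$-types to each copy, and
some pair occurs at least $m_r+1$ times. We answer by adding or removing a
copy with that pair. By the first part and the induction hypothesis, this
preserves the $r$-types of both parts. For sums, take $b$ outside $V(B)$.
\qed
\end{proof}

\subsection{Matched and Exposed Trees}

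Our trees are finite and rooted, with edges directed from child to parent. A
tree may consist of its root alone. A \emph{branch} is a non-root vertex
together with all its descendants, and its \emph{top edge} is the edge from
that vertex to its parent. We write $[T_1,\dots,T_n]$ for the tree whose root
has the branches $T_1,\dots,T_n$ directly below it, and $n\cdot T$ for $n$
copies of $T$. In a sum $T+N$ of a tree and a forest, the root of $T$ is
always a parameter.

Lemma~\ref{lem:types} gives two \emph{absorption rules}, which apply to
components and branches that contain no parameter.
\begin{itemize}
\item Adding or deleting a component preserves the $r$-type, provided that
there are $m_r$ other components isomorphic to it.
\item Adding or deleting a branch, with its top edge, preserves the $r$-type,
provided that $m_r$ other branches isomorphic to it have the same parent.
\end{itemize}

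A tree is \emph{matched} if it has a perfect matching. It is \emph{exposed}
if it has a matching that covers exactly the non-root vertices. If
$T_1,\dots,T_n$ are matched and $T$ is exposed, then $[T_1,\dots,T_n]$ is
exposed and $[T_1,\dots,T_n,T]$ is matched.

We will construct, by induction on $r$, an exposed tree $X$ with at least one
edge, a matched tree $P$, and a forest $N$ with a perfect matching, such that
\begin{equation}\label{eq:ih}
X+N\ \equiv_r\ P+N.
\end{equation}
For $r=0$ we take a directed path with two edges, a single edge, and the
empty forest. For the rest of the section, assume that $X,P,N$
satisfy~\eqref{eq:ih}.

\subsection{Replacing One Exposed Branch}

The main step shows that, once a move has been made, one copy of $X$ among
many can be replaced by a matched tree without being noticed. The matched
tree depends on the move, but it comes from a finite set $\Y$, which we now
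define.

Let $N^+$ be the sum of $N$ and a single edge $e$. Let $Q$ be a connected
subgraph of $X$ or of $N^+$ with at least one edge, so that $Q$ is itself a
rooted tree. Fix one child of the root of $Q$. Form $Q^*$ by giving a new
leaf child to every vertex of $Q$ other than the root and this child. Then
$Q^*$ is matched, and $Q^*=Q$ if $Q$ is a single edge.

Let $C$ be a subtree of $X$ that contains the root of $X$, possibly the root
alone. Form $C\circ Q^*$ by identifying each vertex of $C$ with the root of
its own fresh copy of $Q^*$. The copies of $Q^*$ partition the vertices, so
$C\circ Q^*$ is matched. Let $\Y$ consist of $P$ and all the trees
$C\circ Q^*$. Writing $|G|$ for the number of edges of $G$, put
\[
M=m_{r+1}+(m_r+1)\,2^{|X|+|N|+1},\qquad N'=M\cdot N^+ .
\]

\begin{lemma}\label{lem:replace}
Let $T$ be a tree with pairwise disjoint branches $X_1,\dots,X_M$ isomorphic
to $X$. Let $T(i,Y)$ be obtained from $T$ by replacing $X_i$ with $Y$. For
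every move in $T+N'$ there are $i\le M$ and $Y\in\Y$ such that the move is
$r$-answered in $T(i,Y)+N'$.
\end{lemma}

\begin{proof}
Suppose that the move is an element $b$. Choose a branch $X_i$ and a copy of
$N$ that do not contain $b$. The whole graph is obtained by gluing this copy
of $X+N$, at the root of $X_i$, to the rest of the graph. By~\eqref{eq:ih}
and Lemma~\ref{lem:types}(1), the element $b$ is an answer in $T(i,P)+N'$.

Suppose that the move is a split. We view it as a colouring of the edges in
red and blue. By the choice of $M$, some $m_r+1$ of the branches
$X_1,\dots,X_M$, including their top edges, are coloured identically. Let
$X_i$ be one of them. Likewise, some $m_r$ copies of $N^+$ are coloured
identically, and below $N^+$ denotes one of these. Since the colours play
symmetric roles, we may assume that the top edge of $X_i$ is red.

\emph{Case 1: all edges of $X_i$ and $N^+$ are red.} Replace $X_i$ by a red
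copy of $P$. The blue graph does not change. The red graph is a gluing of
$X+N$ to the other red edges, so it keeps its $r$-type by~\eqref{eq:ih} and
Lemma~\ref{lem:types}(1).

\emph{Case 2: $X_i$ or $N^+$ has a blue edge.} If the edge $e$ of $N^+$ is
blue, let $Q=e$. Otherwise let $Q$ be any component of the blue edges in
$X_i$ or $N^+$. Let $C$ be the red component of the root of $X_i$ within
$X_i$, which may be the root alone. Replace $X_i$ by $C\circ Q^*$. Keep $C$
and the top edge red, colour the copies of $Q$ blue, and colour the edges at
the new leaves red.

The branch is joined to the rest of $T$ only by its top edge, which is red.
So, up to isomorphism, the replacement changes the red and blue graphs only
by deleting and adding entire components, none of which contains the
parameter. There are three kinds of change.
\begin{itemize}
\item The red components of $X_i$ other than $C$, and the blue components of
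$X_i$, are deleted. Each has a copy of the same colour in each of the other
$m_r$ identically coloured branches.
\item Blue components isomorphic to $Q$ are added. At least $m_r$ such
components occur outside $X_i$, either in those branches or in the
identically coloured copies of $N^+$.
\item Red components consisting of a single edge may be added. This happens
only if $e$ is red, in which case $N'$ has at least $m_r$ such components.
\end{itemize}
By absorption, both the red and the blue graph keep their $r$-types. \qed
\end{proof}

\subsection{The Induction Step}

Lemma~\ref{lem:replace} works in one direction only: it turns an exposed
branch into a matched one. We obtain both directions by applying it at two
different depths. Figure~\ref{fig:trees} defines the trees $X'$ and $P'$ for
rank $r+1$.

\begin{figure}[t]
\[
\begin{array}{l@{\qquad\qquad}l}
\multicolumn{2}{l}{\A\ =\ \text{a list with $M$ copies of each tree in $\Y$}}\\[1ex]
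\text{exposed trees:}&\text{matched trees:}\\
W_1=[\A]&S_1=[\A,\ X]\\
W_2=[\A,\ M\cdot S_1]&S_2=[\A,\ M\cdot S_1,\ X]\\
&S_3=[\A,\ M\cdot S_1,\ W_1]\\
X'=[M\cdot S_2,\ M\cdot S_3]&P'=[M\cdot S_2,\ M\cdot S_3,\ W_2]
\end{array}
\]
\caption{The Trees for Rank $r+1$\label{fig:trees}}
\end{figure}

Consider a move in $X'+N'$. Apply Lemma~\ref{lem:replace} to the $M$ copies
of $X$ that lie directly below the roots of the $M$ branches $S_2$. For some
$Y\in\Y$, the move is $r$-answered in
\[
\big[(M-1)\cdot S_2,\ M\cdot S_3,\ [\A,\ M\cdot S_1,\ Y]\big]+N'.
\]
Since $M-1\ge m_{r+1}$, absorption at rank $r+1$ lets us delete the extra
branch $Y$ and add one branch $S_2$. So this graph is
$\equiv_{r+1}$-equivalent to $P'+N'$, and the move is $r$-answered in
$P'+N'$ as well.

Now consider a move in $P'+N'$. Apply Lemma~\ref{lem:replace} to the $M$
copies of $X$ that lie directly below the roots of the $M$ branches $S_1$ of
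$W_2$. For some $Y\in\Y$, the move is $r$-answered in
\[
\big[M\cdot S_2,\ M\cdot S_3,\ [\A,\ (M-1)\cdot S_1,\ [\A,\ Y]]\big]+N'.
\]
We again use absorption at rank $r+1$. Deleting the extra $Y$ and adding one
$S_1$ turns the last branch into $S_3$, and we can then delete this extra
copy of $S_3$. So the graph is $\equiv_{r+1}$-equivalent to $X'+N'$, and the
move is $r$-answered in $X'+N'$.

Hence $X'+N'\equiv_{r+1}P'+N'$. The forest $N'$ has a perfect matching, so
the induction is complete.

\begin{proposition}\label{prop:forests}
For every $r$ there are an exposed tree $X$ with at least one edge, a matched
tree $P$, and a forest $N$ with a perfect matching such that
$X+N\equiv_rP+N$, where the roots of $X$ and $P$ are parameters.
\end{proposition}

\section{Consequences of the Constructions}

This section applies the preceding results to particular graph properties and
to two related logics.

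\subsection{Directed Hamiltonicity is Definable}

A finite smooth graph of out-degree at most 1 is a disjoint union of directed
cycles. Such a graph, if nonempty, is a single cycle exactly when it cannot
be split into two nonempty smooth graphs. We therefore put
\[
\f{cyclic}=\f{smooth}\land\exists x,y.\,E(x,y),\qquad
\f{Ham}=\f{Span}_1\big(\f{cyclic}\land\lnot(\f{cyclic}\spand\f{cyclic})\big).
\]
By Proposition~\ref{prop:span}, a graph with at least two vertices satisfies
$\f{Ham}$ if and only if it has a directed Hamiltonian cycle. The graph with
one vertex can be included by a first-order disjunct. Every first-order part
of $\f{Ham}$ can be written with two variables and counting quantifiers, so
$\f{Ham}$ lies in the extension of two-variable logic considered
in~\cite{KR04}.

Graph logic~\cite{CGG02,DGG07} is interpreted over finite edge-labelled
directed multigraphs, and its composition splits the set of edges. It can
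express the formula ``some edge leads from $x$ to $y$'', which we use for
$E(x,y)$. Section~\ref{sec:span} then applies without change. Indeed, our
degrees count distinct neighbours, and $B$ contains just one edge for each
chosen neighbour. Parallel edges outside $H\cup B$ belong to $J$ or to
$G\setminus G'$, and are discarded with these sets. The sentence $\f{Ham}$
also remains correct. A Hamiltonian cycle passes its final test, whereas a
multigraph whose underlying relation has two disjoint cycles fails it.

\begin{proposition}\label{prop:ham}
The existence of a directed Hamiltonian cycle is definable in $\FOS$ on
finite graphs, and in graph logic without recursion on finite edge-labelled
multigraphs.
\end{proposition}

The same sentence defines Hamiltonicity of undirected graphs with at least
three vertices, when they are represented by symmetric relations. Similarly,
$\f{Span}_1(\f{true})$ defines the existence of a cover by disjoint directed
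cycles of length at least two.

\subsection{Perfect Matching is Not Definable}

In Proposition~\ref{prop:forests}, the forest $P+N$ has a perfect matching.
The forest $X+N$ has none, because $X$ has an odd number of vertices. Thus no
sentence of any rank $r$ defines the property.

These forests have out-degree at most 1, so they are heaps with one pointer
field. On heaps, $\spand$ is the separating conjunction, and the points-to
and empty-heap assertions are first-order. The forests are also models of
graph logic in which all edges have the same label. On such models the atoms
of graph logic are first-order, and label quantifiers reduce to finite case
distinctions on equalities between labels. The lower bound therefore covers
both logics.

\begin{proposition}\label{prop:pm}
The existence of a perfect matching is not definable on finite forests in
$\FOS$, in graph logic without recursion, or in first-order separation logic
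with one field and without the magic wand.
\end{proposition}

A perfect matching is a loop-free spanning subgraph of out-degree at most 1
that satisfies a first-order condition. So Proposition~\ref{prop:span} has no
counterpart without smoothness, even for $d=1$ and first-order $F$.

\subsection{Inductive Definitions Need Auxiliary Predicates}

Kuncak and Rinard~\cite{KR04} express inductive definitions by spatial
conjunction, using their auxiliary predicates. To see that these predicates
are needed, consider the least predicate satisfying
\begin{equation}\label{eq:win}
\f{Win}(x)\ \leftrightarrow\
\exists y.\ \big(E(y,x)\land\forall z.\,(E(z,y)\to\f{Win}(z))\big).
\end{equation}
On a forest, a vertex is winning exactly when it has a child that is not. In
an exposed tree, every branch directly below the root is matched. In a
matched tree, the branch at the partner of the root is exposed. By induction,
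the root of $P$ is winning and the root of $X$ is not.

A \emph{kernel} is an independent set of vertices into which every other
vertex has an edge. Reverse all edges of $X+N$ and $P+N$, and glue a directed
triangle to the root $\rho$ of $X$ and of $P$. Both operations preserve
$\equiv_r$. Working up from the leaves, we see that a forest vertex other
than $\rho$ must belong to a kernel if it is not winning, and must lie
outside it otherwise. If $\rho$ is winning, the non-winning vertices together
with the predecessor of $\rho$ on the triangle form a kernel. If $\rho$ is
not winning, then no child of $\rho$ is in a kernel. A kernel would then
restrict to a kernel of the triangle, which has none. We obtain the
following.

\begin{proposition}\label{prop:ind}
No formula of $\FOS$ defines the predicate~\eqref{eq:win} on finite forests.
No sentence of $\FOS$ defines the finite graphs that have a kernel.
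\end{proposition}

\section{Related Work}

We use the semantics of Kuncak and Rinard~\cite{KR04}, restricted to one
finite binary relation. The translation in Figure~\ref{fig:mso} follows their
idea of starting from a full predicate and letting each split remove part of
it. In our version the predicate is a digit of an out-degree, so the
vocabulary does not grow.

Graph logic is due to Cardelli, Gardner and Ghelli~\cite{CGG02}. Dawar,
Gardner and Ghelli~\cite{DGG07} studied its complexity and showed that it
agrees with MSO on strings. The work closest to Section~\ref{sec:forests} is
that of Antonopoulos and Dawar~\cite{AD09}. Strengthening a result of
Marcinkowski~\cite{Mar06}, they separated graph logic from MSO on forests,
and deduced a corresponding separation for separation logic without the magic
wand. The separation itself is therefore not new, and the idea of padding a
forest with many additional components comes from that line of work. Our
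contribution is the one-directional replacement of Lemma~\ref{lem:replace},
its use at two depths, and the resulting lower bounds for standard graph
problems. Threshold arguments such as Lemma~\ref{lem:types} are familiar from
spatial logics for trees~\cite{CCG03}.

Other ways of reaching second-order power add to the logic or to the
structure. Brochenin, Demri and Lozes~\cite{BDL12} show that separation logic
with the magic wand is as expressive as weak second-order logic on heaps.
Iosif and Zuleger~\cite{IZ23} express MSO on structures of bounded treewidth
in an inductive separation logic of relations, assuming a unary predicate
that contains all vertices. Proposition~\ref{prop:span} uses no wand, no
recursion and no vertex predicate.

The two-pass arguments in Lemmas~\ref{lem:levels} and~\ref{lem:spare} are
adapted from known proofs of the existence of quasi-kernels~\cite{CL74} and
of majority colourings~\cite{KOSZW17}.

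\section{Conclusions}

On finite graphs given by their edges alone, spatial conjunction can quantify
over loop-free smooth spanning subgraphs of bounded out-degree. It therefore
defines directed Hamiltonicity. It cannot quantify over spanning subgraphs in
general, and it misses perfect matchings, kernels and a simple inductive
definition.

Two cases remain open. The first is 3-colourability, where discarding an edge
can change the answer in the wrong direction. The second is Hamiltonicity
when each undirected edge is stored as a single, arbitrarily oriented tuple,
so that a Hamiltonian cycle need not be smooth.

\end{document}
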